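# Connectionist Systems for Logic Programs with Local Variables — A Construction via Generic Interpretations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bader, Hitzler and Witzel showed how to construct sigmoidal and radial basis function networks which approximate the single-step operator of a covered logic program. For programs with local variables, the general approximation theorems have remained non-constructive. In this paper, we will give a construction for every finite normal program. Given the program, a number $n$ and an error bound $\epsilon$, it produces a three-layer network whose first $n$ iterates are within $\epsilon$ of those of the operator, at all points of continuity and at almost all points. The worst-case error is at most $\epsilon$ plus twice the best error attainable by any continuous function. In particular, every program which can be approximated uniformly at all can be so approximated effectively. We will also show that no algorithm achieves a factor below two, and that a tower of exponentials of height linear in $n$ is both sufficient and, in general, necessary as the number of hidden units.

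## 1 Introduction

A logic program states knowledge in a form which can be read and verified, while a connectionist system can be trained on data. A standard way of linking the two is to encode interpretations as real numbers and to look for a network which imitates the single-step operator $T_P$ of the program. Feeding the output back into the input then imitates repeated inference.

The first results of this kind for programs with function symbols were existence theorems. They began with acyclic programs having injective level mappings [13]. Uniform approximation was then obtained whenever $T_P$ is continuous, and approximation outside a set of small measure for arbitrary programs [12; 11]. The survey [3] posed it as an open problem to obtain the network from the program in the continuous case, and asked whether the measure-theoretic result can be put to use.

Bader, Hitzler and Witzel [6], building on an idea of Seda [20], gave a construction for *covered* programs, in which each variable of a clause occurs in its head. They treated any prescribed number of iterations, and all iterations if the program is acyclic with respect to an injective level mapping. The later systems [5; 4] added multi-dimensional embeddings and learning, again for covered programs. The construction in [2] needs a known Lipschitz constant for the embedded operator, and the recent one in [18] concerns Horn programs over finitely many atoms. To our knowledge, no construction with a guaranteed error is available for arbitrary programs. Yet even the usual clause for transitivity has a local variable.

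In this paper, we will remove the restriction to covered programs. Our main result, Theorem 4.3, uses the architectures of [6] and applies to every finite program and any prescribed number of iterations. If $T_P$ is continuous, the approximation is uniform. This contains the theorem of [6] and solves the problem from [3] for finite programs, with no modulus of continuity as input. For arbitrary programs, the error is below $\epsilon$ outside a single null set, which depends neither on the program nor on $\epsilon$. The worst-case error is optimal up to $\epsilon$ and a factor of two, and this factor is the best that an algorithm can guarantee.

Section 2 fixes the notation. In Section 3, we will prove that every iterate of $T_P$ agrees almost everywhere with a computable continuous operator. Section 4 combines these operators into one recurrent network. Section 5 contains the lower bounds on error and size, and Section 6 discusses related approaches and remaining questions.

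## 2 Preliminaries

This section collects the notions we need, together with the one result from [6] on which our proofs rely. For background on logic programming, see [14].

### 2.1 Logic Programs

We fix a first-order language $\mathcal L$ with finitely many function and predicate symbols. Constants count as function symbols of arity $0$. We write $\mathcal U$ for the set of ground terms and $\mathcal B$ for the set of ground atoms, and assume that $\mathcal B$ is infinite. Variables and constants have *height* $0$, and a compound term has height one more than the largest height of an argument. The height of an atom is the largest height of an argument, or $0$ if there is none. For each $j\ge 0$ we fix, effectively, a ground term $\gamma_j$ of height $j$.

A *program* $P$ is a finite set of clauses $A\leftarrow L_1\wedge\dots\wedge L_k$, where $A$ is an atom and the $L_i$ are literals. A variable of a clause is *local* if it is absent from the head. An atom and its negation form a *complementary pair*.

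The set of *interpretations* is $\mathcal I=2^{\mathcal B}$, with the product topology. For $I\in\mathcal I$, the set $T_P(I)$ consists of the heads of those ground instances of clauses whose bodies are true in $I$. Fixed points of $T_P$ are called *supported models*. We call $P$ *acyclic* if some map $\mathcal B\to\mathbb N$, not necessarily injective, gives the head of each ground instance a larger value than all atoms of its body.

**Example 2.1.** *Our running example, over a constant $0$ and a unary symbol $s$, is*

$$p(X).\qquad\qquad q\leftarrow\neg p(X).$$

*Here $T_P(I)$ contains all $p$-atoms, and it contains $q$ exactly if $I$ lacks some $p$-atom. Thus $T_P$ is discontinuous, while $T_P^2$ has the constant value $\mathcal B\setminus\{q\}$. The program is acyclic but not covered.*

### 2.2 Connectionist Systems

Our networks have one input unit, one hidden layer and one output unit, and we identify them with the functions they compute. A *sigmoidal network* with $\nu$ hidden units has the form

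$$N(x)=c+\sum_{i=1}^{\nu}\frac{h_i}{1+e^{-z_i(x-m_i)}}.$$

A *radial basis function (RBF) network* with $\nu$ hidden units is a sum of $\nu$ raised cosines

$$\tau_i(x)=\begin{cases}\frac{h_i}{2}\left(1+\cos\frac{\pi(x-m_i)}{w_i}\right)&\text{if }|x-m_i|<w_i,\\ 0&\text{otherwise.}\end{cases}$$

Networks produced by algorithms have rational parameters. The $j$-fold iterate of $N$ is written $N^j$.

**Theorem 2.2** ([6, Theorems 4.3 and 5.2]). Let $g$ be defined on $k\ge2$ closed intervals of common length $\lambda>0$ with rational endpoints, any two of which have distance at least $\lambda$. Let $g$ have a constant rational value on each interval, and let $\delta>0$ be rational. Then one can compute a sigmoidal network with $k-1$ hidden units which differs from $g$ by less than $\delta$ on the domain of $g$, and an RBF network with $2k$ hidden units which equals $g$ there.

### 2.3 Embedding $T_P$ in $\mathbb R$

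We fix an integer $b\ge3$ and a *level mapping*, that is, a computable bijection $\|\cdot\|:\mathcal B\to\{1,2,\dots\}$. It is *graded* if atoms of smaller height always have smaller level. This property will be assumed only in statements about network size. Let $\mathcal A_l$ be the set of atoms of level at most $l$. Following [13; 6], put

$$R(I):=\sum_{A\in I}b^{-\|A\|},\qquad D_f:=R(\mathcal I),\qquad f_P:=R\circ T_P\circ R^{-1}.$$

The map $R$ is a homeomorphism from $\mathcal I$ onto the Cantor set $D_f$.

Let $\lambda_l:=b^{-l}/(b-1)$. The *$l$-cell* of a set $S\subseteq\mathcal A_l$ is the interval $[R(S),R(S)+\lambda_l]$. It contains $R(I)$ exactly if $I\cap\mathcal A_l=S$. The left endpoints of the $l$-cells are distinct multiples of $b^{-l}\ge2\lambda_l$, so different $l$-cells have distance at least $\lambda_l$. Each $(l+1)$-cell lies in an $l$-cell.

**Definition 2.3.** The *optimal uniform error* for a bounded function $u:D_f\to\mathbb R$ is

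$$\operatorname{opt}(u):=\inf_{v}\ \sup_{x\in D_f}|v(x)-u(x)|,$$

where $v$ ranges over all continuous functions $D_f\to\mathbb R$.

No feed-forward network with continuous activation functions, of whatever size or depth, has a uniform error below $\operatorname{opt}(u)$. We have $\operatorname{opt}(u)=0$ exactly if $u$ is continuous.

## 3 Constructing Continuous Operators

A local variable asks whether a witness exists among infinitely many terms. The idea of this section is that, in most interpretations, a witness exists unless there is a syntactic obstruction. Such obstructions can be found by inspecting the program.

### 3.1 Generic Interpretations

The next definition adapts the extension axioms for random relational structures [10; 9] to Herbrand interpretations.

**Definition 3.1.** A *pattern* consists of a finite set of non-ground literals without a complementary pair, and a finite set of inequations $s\ne t$ between syntactically different terms. An interpretation $I$ *realises* the pattern if some ground substitution makes all of its literals true in $I$ and all of its inequations true. If $I$ realises every pattern, then $I$ and $R(I)$ are called *generic*.

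Call a probability measure on $\mathcal I$ *non-degenerate* if there is an $\eta>0$ such that each atom, conditional on any truth values for the atoms of lower level, is true with probability in $[\eta,1-\eta]$. Independent tosses of a fair coin are an example, and they induce the usual measure on the Cantor set $D_f$.

**Lemma 3.2.** The generic interpretations form a dense $G_\delta$ subset of $\mathcal I$, which has measure $1$ under every non-degenerate measure.

*Proof.* Consider a pattern with literal set $C$ and variables $Z_1,\dots,Z_k$, whose terms have height at most $h$. For $K>h$, let $\theta_K$ map $Z_i$ to $\gamma_{iK}$.

Let $t$ be a term of height at most $h$ in these variables. If $t$ is ground, then $t\theta_K$ has height below $K$. Otherwise, let $i$ be the largest index of a variable in $t$. Then the height of $t\theta_K$ lies in $[iK,iK+h]$, and it equals $iK$ only if $t=Z_i$. Hence $t\theta_K=Z_j\theta_K$ implies $t=Z_j$. By induction on terms, $\theta_K$ is injective on all such terms. So $\theta_K$ satisfies the inequations, and $C\theta_K$ has no complementary pair.

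All atoms in $C\theta_K$ have height at least $K$. For any $l$, they therefore lie outside $\mathcal A_l$ once $K$ is large. Thus every truth assignment to $\mathcal A_l$ extends to an interpretation realising the pattern. The set of realising interpretations is therefore dense, and it is clearly open.

Next, choose $l_0<l_1<\cdots$ and $K_1,K_2,\ldots>h$ such that the atoms of $C\theta_{K_j}$ have levels in $(l_{j-1},l_j]$. Conditional on any assignment to $\mathcal A_{l_{j-1}}$, all of $C\theta_{K_j}$ is true with probability at least $\eta^{|C|}$. The pattern thus fails to be realised with probability at most $(1-\eta^{|C|})^j$ for every $j$, that is, with probability $0$.

There are countably many patterns, so Baire's theorem and countable additivity give the claim. □

### 3.2 Treating one Application of $T_P$

For a single step, the continuous operator we are looking for can be read off the clauses.

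**Definition 3.3.** The *reduct* $P^\circ$ is the following set of ground clauses. Take a clause $A\leftarrow\mathrm{body}$ of $P$ and a substitution $\theta$ of ground terms for the variables of $A$ only. If $\mathrm{body}\,\theta$ has no complementary pair, then $P^\circ$ contains the clause with head $A\theta$ whose body consists of the ground literals of $\mathrm{body}\,\theta$.

Each ground atom is the head of at most $|P|$ clauses of $P^\circ$, and these are found by matching. Hence the operator $T_{P^\circ}$ is continuous and computable.

**Theorem 3.4.** We have $T_P(I)\subseteq T_{P^\circ}(I)$ for all $I$. Equality holds exactly if $T_P$ is continuous at $I$, and it holds for every generic $I$.

*Proof.* If a ground instance of $\mathrm{body}\,\theta$ is true in $I$, then $\mathrm{body}\,\theta$ has no complementary pair and its ground literals are true. This gives the inclusion. Conversely, if $\mathrm{body}\,\theta$ has no complementary pair, then its non-ground literals form a pattern. This gives equality for generic $I$. Since generic interpretations are dense and $T_{P^\circ}$ is continuous, equality extends to each point of continuity of $T_P$.

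Finally, suppose that $T_P(I)=T_{P^\circ}(I)$. An atom in this set belongs to $T_P(J)$ for all $J$ near $I$, because a true ground body stays true. An atom outside this set is outside $T_{P^\circ}(J)\supseteq T_P(J)$ for all $J$ near $I$. So $T_P$ is continuous at $I$. □

In particular, $T_P$ is continuous exactly if $T_P=T_{P^\circ}$. An earlier characterisation of continuity is due to Seda [19]. The point of the present one is that it exhibits the operator in computable form.

**Example 3.5.** *Over $0$ and $s$, the clause*

$$r(X)\leftarrow p(0)\wedge\neg p(X)\wedge p(Y)\wedge\neg p(s(Y))$$

*is not covered. Its operator is nevertheless continuous, since the first two body literals imply that a suitable $Y$ exists. The reduct of $r(X,Y)\leftarrow e(X,Z)\wedge\neg e(Y,Z)$ consists of the facts $r(t,t')$ with $t\ne t'$, which shows why complementary pairs must be tested for.*

*In Example 2.1, the reduct contains every ground atom as a fact. Hence $q\in T_{P^\circ}^2(I)$ and $q\notin T_P^2(I)$ for every $I$.*

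So iterating the reduct can give the wrong result everywhere. The reason is that $T_P$ does not preserve genericity. We will instead express $T_P^n(I)$ directly in terms of $I$.

### 3.3 Eliminating Quantifiers

The procedure below follows quantifier elimination for term algebras [16; 15] and uses the unification rules of [17]. Expansions of a theory by generic predicates are also a known theme in model theory [22; 7]. We need an effective version with explicit bounds, and give a full proof.

Let $a\ge2$ bound the arities of the function symbols. We add unary *selectors* $\pi_1,\dots,\pi_a$. The value of $\pi_i(F(t_1,\dots,t_k))$ is $t_i$ if $i\le k$, and $\gamma_0$ otherwise. *Extended terms* may contain selectors, which count towards the height like function symbols.

*Formulae* are built from extended terms, using equality, the predicates of $\mathcal L$, $\top$, $\bot$, connectives, and quantifiers over $\mathcal U$. The height of a formula is the largest height of its terms. Two formulae are *generically equivalent* if they have the same truth value in every generic interpretation, under every assignment of ground terms to their free variables. This relation is preserved by connectives and quantifiers.

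**Lemma 3.6.** Let $\varphi(\bar X,Y)$ be quantifier-free of height at most $r$, where $r\ge1$. One can compute a quantifier-free formula $\psi(\bar X)$ which is generically equivalent to $\exists Y\varphi$ and has height at most
$$\beta(r):=2r\cdot6^{a^r+1}.$$

*Proof.* We proceed in three steps, of which only the last uses genericity.

**Step 1: removing the selectors above $Y$.** A *shape* is a term of $\mathcal L$ with fresh, pairwise different variables $\bar Z$, in which function symbols occur only at depth below $r$ and variables only at depth $r$. The root has depth $0$. Up to renaming there are finitely many shapes, each has at most $a^r$ variables, and every ground term is an instance of one. So $\exists Y\varphi$ is equivalent to the disjunction of the formulae $\exists\bar Z\,\varphi(\bar X,\sigma)$ over all shapes $\sigma$.

Fix $\sigma$. Call an expression *active* if it contains a variable from $\bar Z$. Call an extended term *plain* if no such variable occurs below a selector. We claim that for each term $t$ of height $j\le r$ in $\bar X,Y$, the term $t[Y:=\sigma]$ can be rewritten, without changing its value, into a plain term $t'$ of height at most $r+j$ in which variables from $\bar Z$ occur only at depth at least $r-j$.

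This is clear for variables and constants, and the induction step for a function symbol is immediate. Let $t=\pi_i(u)$. If $u'$ is inactive, take $t'=\pi_i(u')$. Otherwise $u'$ is plain and contains variables from $\bar Z$, all at depth at least $r-j+1\ge1$. So it begins with a function symbol, and we let $t'$ be its $i$-th argument, or $\gamma_0$ if there is none. This proves the claim.

After passing to disjunctive normal form, it suffices to treat $\exists\bar Z\chi$, where $\chi$ is a conjunction of equations, inequations and literals over plain terms of height at most $2r$.

**Step 2: removing the active equations.** As long as there is an active equation, apply one of the following rules to it, exchanging its sides if necessary. Here $Z$ is a variable from $\bar Z$.

- (a) Delete $Z=Z$.
- (b) For $Z=t$, where $Z$ is a proper subterm of $t$, return $\bot$.
- (c) For $Z=t$, where $Z$ does not occur in $t$, delete the equation, substitute $t$ for $Z$ everywhere, and remove $Z$ from $\bar Z$.
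- (d) For $F(\bar s)=F'(\bar t)$, return $\bot$ if $F\ne F'$. Otherwise replace it by the equations $s_i=t_i$.
- (e) For $F(s_1,\dots,s_k)=t$, where $t$ is in $\bar X$ or begins with a selector, replace it by $t=F(\pi_1(t),\dots,\pi_k(t))$ and the equations $s_i=\pi_i(t)$.

An active plain term is a variable from $\bar Z$ or begins with a function symbol, so some rule always applies. The rules preserve plainness and the meaning of $\exists\bar Z\chi$. For (b), plainness ensures that the value of $Z$ is a proper subterm of the value of $t$. In (e), the term $t$ is inactive. Thus (a), (d) and (e) reduce the number of occurrences of active subterms in equations. Rule (c) is used at most $a^r$ times, so the process terminates.

To bound the heights, consider a sequence of steps without (c), at whose start all heights are at most $H\ge1$. The heights of the two sides of an active equation add up to at most $2H$, and the equations $s_i=t_i$ and $s_i=\pi_i(t)$ inherit this bound. The remaining equation created by (e) has height at most $2H+1$. A subsequent use of (c) gives height at most $4H+2\le6H$. The final height is therefore at most $4r\cdot6^{a^r}+1$.

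**Step 3: removing the quantifiers.** We now have $\chi=\chi_0\wedge\chi_1$, where $\chi_0$ is inactive and $\chi_1$ consists of active inequations and active literals. For plain terms $s,t$, define the inactive formula

$$(s\equiv t)\ :=\bigwedge_{\theta:\bar Z\to\{\gamma_0,\gamma_1\}}s\theta=t\theta .$$

Fix values for $\bar X$. Evaluating the maximal inactive subterms of a plain term $t$ gives a term $t^*$ of $\mathcal L$ in the variables $\bar Z$. It is non-ground if $t$ is active.

Then $s\equiv t$ holds exactly if $s^*$ and $t^*$ are identical. One direction is clear. For the other, consider a topmost position at which $s^*$ and $t^*$ carry different symbols. Two function symbols are separated by every $\theta$, and two variables by giving them different values. A variable is separated from a function symbol $F$ by giving it whichever of $\gamma_0,\gamma_1$ does not begin with $F$.

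Form the conjunction of $\chi_0$ with

- $\neg(s\equiv t)$, for each inequation $s\ne t$ in $\chi_1$, and
- $\neg\bigwedge_i(s_i\equiv t_i)$, for each pair of literals $p(\bar s)$ and $\neg p(\bar t)$ in $\chi_1$.

The added conjuncts say precisely that $\chi_1^*$ is a pattern. If it is one, every generic interpretation realises it. If it is not, it is unsatisfiable. So this conjunction is generically equivalent to $\exists\bar Z\chi$. Its height is at most $4r\cdot6^{a^r}+2\le\beta(r)$. □

### 3.4 Treating the Iterates

Put $\operatorname{tow}(0):=0$ and $\operatorname{tow}(k+1):=2^{\operatorname{tow}(k)}$.

**Theorem 3.7.** From $P$ and $n$, one can compute quantifier-free formulae $\psi^n_p(\bar X)$, one for each predicate $p$, such that the operator

$$G_n(I):=\{p(\bar t)\in\mathcal B\mid I\models\psi_p^n(\bar t)\}$$

satisfies $G_n(I)=T_P^n(I)$ for all generic $I$. The formulae have height at most $\operatorname{tow}(\kappa n)$, where $\kappa$ depends only on $P$ and $\mathcal L$.

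*Proof.* We use induction on $n$, beginning with $\psi_p^0:=p(\bar X)$. For a clause $p(\bar s)\leftarrow\mathrm{body}$ with variables $\bar Y$, let $\mathrm{body}^n$ arise by replacing each body atom $p'(\bar u)$ by $\psi_{p'}^n(\bar u)$. For generic $I$, the induction hypothesis shows that an instance of $\mathrm{body}^n$ is true in $I$ exactly if the corresponding instance of $\mathrm{body}$ is true in $T_P^n(I)$. Hence

$$\bigvee_{(p(\bar s)\leftarrow\mathrm{body})\in P}\exists\bar Y\,\bigl(\bar X=\bar s\wedge\mathrm{body}^n\bigr),$$

evaluated in $I$, defines the $p$-atoms of $T_P^{n+1}(I)$. We obtain $\psi_p^{n+1}$ by applying Lemma 3.6 to the quantifiers, innermost first.

Let $d\ge1$ bound the heights in $P$, and let $v$ bound the number of variables per clause. A height bound $r$ at stage $n$ gives the bound $\beta^v(r+d)$ at stage $n+1$, where $\beta^v$ is the $v$-fold iterate. For a suitable $\kappa$, this function of $r\ge0$ is bounded by the $\kappa$-fold iterate of $r\mapsto2^r$. □

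For ground $\bar t$, the formula $\psi_p^n(\bar t)$ evaluates to a Boolean combination of finitely many ground atoms, which we can compute. Thus $G_n$ is continuous, and so is its embedding $\bar f_n:=R\circ G_n\circ R^{-1}$. Although $\bar f_n$ was designed for generic arguments, its error is under control everywhere.

**Lemma 3.8.** We have $\bar f_n(x)=f_P^n(x)$ if $x$ is generic or a point of continuity of $f_P^n$. For all $x\in D_f$,

$$|\bar f_n(x)-f_P^n(x)|\le2\operatorname{opt}(f_P^n).$$

*Proof.* The first statement follows from Theorem 3.7, the density of the generic points and the continuity of $\bar f_n$. Now let $v$ be continuous with $|v-f_P^n|\le\delta$ on $D_f$. Then $|v-\bar f_n|\le\delta$ at the generic points, and hence on all of $D_f$ by continuity. So $|\bar f_n-f_P^n|\le2\delta$. □

## 4 Constructing Sigmoidal and RBF Networks

We could now build a separate network for each $\bar f_j$. To obtain a single network which can be iterated, we have to deal with the fact that $\bar f_j$ need not be the $j$-th iterate of $\bar f_1$. We will keep the missing information in the gaps of $D_f$, which come arbitrarily close to every point of $D_f$.

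### 4.1 Enlarging the Domain

Let $n\ge1$ and a rational $\epsilon>0$ be given. Choose $l\ge1$ with $2\lambda_l\le\epsilon$. Then take the least $\hat l\ge l$ such that

1. for $1\le j\le n$ and $p(\bar t)\in\mathcal A_l$, all ground atoms arising in $\psi_p^j(\bar t)$ lie in $\mathcal A_{\hat l}$, and
2. $2n\cdot2^{\hat l}+1\le b^{\hat l-l}$.

The second condition can be met because $b\ge3$. The first ensures that $G_j(I)\cap\mathcal A_l$ depends only on $I\cap\mathcal A_{\hat l}$. We abbreviate $\lambda:=\lambda_{\hat l}$.

**Definition 4.1.** Number the pairs $(S,j)$ with $S\subseteq\mathcal A_{\hat l}$ and $1\le j\le n$ from $1$ to $n2^{\hat l}$. For the pair with number $k$, put

$$y_{S,j}:=R\bigl(G_j(S)\cap\mathcal A_l\bigr),\qquad M_{S,j}:=\bigl[\,y_{S,j}-2k\lambda,\ y_{S,j}-(2k-1)\lambda\,\bigr].$$

We call $M_{S,j}$ a *memory interval*.

**Lemma 4.2.** The $\hat l$-cells and the memory intervals all have length $\lambda$, and any two of them have distance at least $\lambda$. Moreover, $M_{S,j}\subseteq(y_{S,j}-\lambda_l,\,y_{S,j})$.

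*Proof.* Write $y=y_{S,j}$. As $\lambda_l=b^{\hat l-l}\lambda$, condition 2 gives $M_{S,j}\subseteq[y-\lambda_l+\lambda,\,y-\lambda]$. Since $y$ is the left endpoint of an $l$-cell, the interval $(y-\lambda_l,y)$ meets no $l$-cell, and hence no $\hat l$-cell. These open intervals are disjoint for different values of $y$. So $M_{S,j}$ has distance at least $\lambda$ from all $\hat l$-cells and from all memory intervals with another value of $y$. Memory intervals with the same $y$ have different numbers $k$, and hence distance at least $\lambda$. For two $\hat l$-cells, see Section 2.3. □

### 4.2 Iterating the Network

We can now prove the main result.

**Theorem 4.3.** From any program $P$, any $n\ge1$ and any rational $\epsilon>0$, one can compute a sigmoidal network $N$, and likewise an RBF network $N$, such that for $1\le j\le n$:

- (i) $|N^j(x)-f_P^j(x)|<\epsilon$ for every generic $x$ and every point of continuity $x$ of $f_P^j$;
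- (ii) $|N^j(x)-f_P^j(x)|<2\operatorname{opt}(f_P^j)+\epsilon$ for every $x\in D_f$.

For a graded level mapping and fixed $P$ and $\epsilon$, the number of hidden units is at most $\operatorname{tow}(O(n))$.

*Proof.* Define a piecewise constant function $g$ as follows. On the $\hat l$-cell of $S$, its value is the midpoint of $M_{S,1}$. On $M_{S,j}$, its value is the midpoint of $M_{S,\min(j+1,n)}$. By Lemma 4.2 and Theorem 2.2, we can compute a network $N$ of either kind, with at most $2(n+1)2^{\hat l}$ hidden units, which differs from $g$ by less than $\lambda/2$ on the domain of $g$.

Let $x=R(I)$ and $S=I\cap\mathcal A_{\hat l}$. Induction on $j$ gives

$$N^j(x)\in M_{S,\min(j,n)}\qquad\text{for all }j\ge1.\tag{1}$$

For $j\le n$, we thus have $N^j(x)\in(y_{S,j}-\lambda_l,\,y_{S,j})$. Condition 1 gives $\bar f_j(x)\in[y_{S,j},\,y_{S,j}+\lambda_l]$. So $|N^j(x)-\bar f_j(x)|<2\lambda_l\le\epsilon$, and (i) and (ii) follow from Lemma 3.8.

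For the size, let $h$ bound the heights of the atoms in $\mathcal A_l$. By Theorem 3.7, the atoms in condition 1 have height at most $h+\operatorname{tow}(\kappa n)$. The number of atoms up to a given height is at most doubly exponential in that height, and under a graded level mapping these atoms occupy the first levels. Condition 2 holds for all $\hat l$ above a bound of order $l+\log n$. Hence both $\hat l$ and $2(n+1)2^{\hat l}$ are at most $\operatorname{tow}(O(n))$. □

By Lemma 3.2, the bound in (i) holds almost everywhere, for all non-degenerate measures at once. If $T_P$ is continuous, and in particular if $P$ is covered, it holds on all of $D_f$. For $n=1$ no quantifier elimination is needed, since $G_1$ and $T_{P^\circ}$ are continuous and agree on a dense set, and are therefore equal.

**Example 4.4.** *The network has to leave $D_f$ in general. Take $P$ from Example 2.1, $n=2$ and $\epsilon\le R(\{q\})/2$. By (i) for $j=1$ and continuity, $N\ge R(\mathcal B)-\epsilon$ on all of $D_f$. If $N(x)\in D_f$ for some generic $x$, then $N^2(x)\ge R(\mathcal B)-\epsilon$. But $f_P^2(x)=R(\mathcal B)-R(\{q\})$, which contradicts (i) for $j=2$.*

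### 4.3 Acyclic Programs

For acyclic programs, the number of iterations need not be prescribed. In contrast to [6], the map which witnesses acyclicity need not be injective, and it need not be known.

**Corollary 4.5.** From an acyclic program $P$ and a rational $\epsilon>0$, one can compute a network $N$ of either kind for which (i) and (ii) hold for all $j\ge1$. One can also compute an $n$ such that, for all $j\ge n$ and all $x\in D_f$, the value $N^j(x)$ is within $\epsilon$ of the embedded supported model of $P$.

*Proof.* A *chain* of length $n$ is a sequence of ground atoms $A_0,\dots,A_n$ such that each $A_{i+1}$ occurs in the body of a ground instance with head $A_i$. Whether such a chain starts at a given atom is decidable. Indeed, for each of the finitely many choices of $n$ clauses, renamed apart, and of one body atom in each, this is a unification problem. By acyclicity, we can therefore find an $n\ge1$ such that no chain of length $n$ starts in $\mathcal A_l$. Here $l$ is as in Section 4.1.

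If no chain of length $k\ge1$ starts at $A$, then the truth value of $A$ in $T_P^k(I)$ does not depend on $I$. For $k=1$, all ground instances with head $A$ are facts, and the induction step applies the claim to the body atoms. Since $T_P^j(I)=T_P^n(T_P^{j-n}(I))$, there is thus a set $S^*$ with $T_P^j(I)\cap\mathcal A_l=S^*$ for all $I$ and all $j\ge n$.

Apply Theorem 4.3 with this $n$. By density of the generic interpretations, $y_{S,n}=R(S^*)$ for all $S$. By (1), for $j\ge n$ the value $N^j(x)$ has distance less than $2\lambda_l\le\epsilon$ from every point of the $l$-cell of $S^*$. That cell contains $f_P^j(x)$, and hence also every fixed point of $f_P$. □

## 5 Constructing Hard Programs

We will now show that neither the factor $2$ nor the tower in Theorem 4.3 can be avoided.

### 5.1 The Uniform Error

Networks with uniform error below $\operatorname{opt}(f_P)+\epsilon$ always exist, by Theorem 2.2 and the uniform continuity of continuous functions on $D_f$. They cannot, however, be found effectively.

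**Theorem 5.1.** There is a language for which the following holds, whatever the level mapping and the base. If $0\le c<2$, then no algorithm computes, from $P$ and $\epsilon$, a network $N$ with

$$\sup_{x\in D_f}|N(x)-f_P(x)|\le c\cdot\operatorname{opt}(f_P)+\epsilon.$$

Moreover, it is undecidable whether $T_P$ is continuous.

*Proof.* Programs without negation compute all partial recursive functions [14]. So there is such a program $Q$, with least Herbrand model $I_Q$, for which $H:=\{k\mid \mathit{halt}(s^k(0))\in I_Q\}$ is undecidable. Add a nullary predicate $q$ and a unary predicate $p$ to its language. Let $P_k$ consist of

$$q\leftarrow\mathit{halt}(s^k(0)),\qquad q\leftarrow\neg p(X),$$

and a clause $q\leftarrow\mathrm{body}\wedge\neg A$ for each clause $A\leftarrow\mathrm{body}$ of $Q$.

Then $T_{P_k}(I)=\emptyset$ if $I$ is a model of $Q$ which omits $\mathit{halt}(s^k(0))$ and contains all $p$-atoms. Otherwise $T_{P_k}(I)=\{q\}$. Put $\delta:=R(\{q\})$.

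If $k\in H$, then $f_{P_k}$ has the constant value $\delta$, and $\operatorname{opt}(f_{P_k})=0$. If $k\notin H$, then $f_{P_k}$ takes the value $0$ somewhere, and the constant function $\delta/2$ shows that $\operatorname{opt}(f_{P_k})\le\delta/2$. In this case $f_{P_k}$ is discontinuous, since removing any $p$-atom changes the value from $0$ to $\delta$. This proves the last claim.

Suppose that the algorithm exists, and fix a rational $\epsilon>0$ with $c\delta/2+\epsilon<\delta-\epsilon$. The network $N$ computed for $P_k$ satisfies

$$\min_{D_f}N\ge\delta-\epsilon\quad\text{if }k\in H,\qquad\qquad\min_{D_f}N\le c\delta/2+\epsilon\quad\text{if }k\notin H.$$

This minimum can be computed to any precision: the parameters of $N$ give a Lipschitz constant, and it suffices to evaluate $N$ at the left endpoints of sufficiently small cells. We could thus decide $H$, a contradiction. □

The proof uses only that this minimum is computable. Adding layers or choosing other computable continuous activation functions therefore does not help.

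### 5.2 The Number of Hidden Units

Our next program uses trees of depth $\ell$ to encode sets of $2^\ell$ terms. Repeated encodings of this kind are familiar from non-elementary lower bounds for logical theories [8]. Here one fixed program has to repeat the encoding by itself.

Let $W$ be the following program over a constant $0$, a unary symbol $s$ and a binary symbol $\langle\cdot,\cdot\rangle$.

$$\begin{aligned}
&go.\qquad eq(X,X).\qquad d(X,X).\\
&d(X,Y)\leftarrow go\wedge in(X,Z)\wedge\neg bad(Y,Z).\\
&in(X,Z)\leftarrow d(Z,s(X)).\\
&bad(Y,Z)\leftarrow d(Z,s(0)).\\
&bad(Y,Z)\leftarrow d(Z,s(s(U))).\\
&bad(Y,Z)\leftarrow d(Z,s(\langle U,V\rangle))\wedge\neg d(Z,s(U))\wedge\neg d(Z,s(V))\wedge\neg eq(U,Y)\wedge\neg eq(V,Y).\\
&far(X)\leftarrow d(X,0)\wedge\neg d(\langle X,X\rangle,0).\\
&skew(X)\leftarrow d(X,\langle U,V\rangle)\wedge\neg eq(U,V).\\
&p(X)\leftarrow p(X).\\
&q\leftarrow far(X)\wedge\neg skew(X)\wedge p(X).
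\end{aligned}$$

In this language we take $\gamma_0=0$ and $\gamma_{j+1}=\langle\gamma_j,\gamma_j\rangle$.

**Lemma 5.2.** If $go\notin I$ and $k\ge0$, then $q\in T_W^{2k+3}(I)$ exactly if $p(\gamma_{\operatorname{tow}(k)})\in I$.

*Proof.* Call $u$ and $v$ the *children* of $\langle u,v\rangle$. The terms $0$ and $s(u)$ have no children. Write $x\to_\ell y$ if $y$ is reached from $x$ by passing to a child at most $\ell$ times. Let $I_j:=T_W^j(I)$. For $j\ge1$, the interpretation $I_j$ contains $go$, interprets $eq$ as equality, and has the same $p$-atoms as $I$. Since $go\notin I$, the relation $d$ in $I_1$ is $\to_0$.

Suppose that $d$ is $\to_\ell$ in $I_j$, where $j\ge1$, and put $[z]:=\{u\mid z\to_\ell s(u)\}$. A binary tree has at most $2^\ell$ leaves of depth at most $\ell$, so $[z]$ has at most $2^\ell$ elements. Conversely, every non-empty set of at most $2^\ell$ ground terms is of the form $[z]$. To see this, place the terms $s(u)$, with repetitions, at the leaves of a complete binary tree of depth $\ell$.

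In $I_{j+1}$, the atom $in(x,z)$ holds exactly if $x\in[z]$. The atom $bad(y,z)$ fails exactly if every member of $[z]$ has a child in $[z]\cup\{y\}$. So for $x\ne y$, the atom $d(x,y)$ holds in $I_{j+2}$ exactly if $x$ lies in a set $E$ of at most $2^\ell$ terms, each of which has a child in $E\cup\{y\}$.

Given such a set, follow these children from $x$. Heights decrease, so no term is repeated, and $y$ is reached within $2^\ell$ steps. Conversely, a path from $x$ to $y$ of at most $2^\ell$ steps gives such a set when $y$ is removed. Hence $d$ is $\to_{2^\ell}$ in $I_{j+2}$.

By induction, $d$ is $\to_\ell$ in $I_{2k+1}$, where now $\ell=\operatorname{tow}(k)$. In $I_{2k+2}$, the atom $far(x)$ says that the shortest path from $x$ to $0$ has exactly $\ell$ steps. The literal $\neg skew(x)$ says that every pair reached from $x$ within $\ell$ steps has equal components. Both hold exactly for $x=\gamma_\ell$, and the last clause of $W$ gives the claim. □

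Thus $f_W^{2k+3}$ depends on a very remote digit of its argument, and so it oscillates rapidly. Say that a function has *at most $m$ monotone pieces* if $\mathbb R$ can be partitioned into at most $m$ intervals on each of which it is weakly monotone.

**Lemma 5.3.** If $N$ is a sigmoidal or RBF network with $\nu\ge1$ hidden units, then $N^n$ has at most $8^{\nu n}$ monotone pieces.

*Proof.* Preimages of intervals under monotone functions are intervals, so the numbers of pieces at most multiply under composition. It therefore suffices to treat $n=1$.

In the sigmoidal case, put $e_i=e^{-z_i(x-m_i)}$. Then $N'\cdot\prod_i(1+e_i)^2$ is a polynomial of degree at most $2$ in each $e_i$, hence a linear combination of at most $3^\nu$ real exponentials. By repeated use of Rolle's theorem, it vanishes identically or has fewer than $3^\nu$ zeros.

In the RBF case, the points $m_i$ and $m_i\pm w_i$ cut $\mathbb R$ into at most $3\nu+1$ open intervals. Let $J$ be one on which $N$ is not constant. There $N'$ is a sum of $k\le\nu$ non-zero sinusoids with different frequencies. Each frequency is $\omega=\pi/w_i$ for a unit whose support contains $J$. So $J$ has length at most $\pi/\omega$, and $v(x)=\sin(\omega(x-m_i))$ has no zero in $J$. The identity

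$$\bigl(v^2(u/v)'\bigr)'=v\,(u''+\omega^2u)$$

and Rolle's theorem show that passing from $u$ to $u''+\omega^2u$ loses at most two zeros in $J$. This operation removes the frequency $\omega$ and multiplies the other summands by non-zero constants. After $k-1$ such operations one non-zero sinusoid remains, and it has at most one zero in $J$. So $N'$ has at most $2\nu-1$ zeros in $J$, and $N$ has at most $2\nu(3\nu+1)\le8^\nu$ monotone pieces. □

**Theorem 5.4.** Fix a graded level mapping for $W$ with $\|q\|=1$ and $\|go\|=2$, and let $n=2k+3$. Suppose that a sigmoidal or RBF network $N$ satisfies $|N^n(x)-f_W^n(x)|<1/(4b)$ on a dense subset of $D_f$. Then $N$ has at least $\operatorname{tow}(k)/(3n)$ hidden units.

*Proof.* Let $A=p(\gamma_{\operatorname{tow}(k)})$ and $m=\|A\|$. As the level mapping is graded, $m\ge\operatorname{tow}(k)+3$. For each of the $2^{m-1}$ sets $S\subseteq\mathcal A_m$ with $go\notin S$, pick a point of the dense set in the $m$-cell of $S$. From left to right, these points make $A$ alternately false and true.

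By Lemma 5.2, the values of $f_W^n$ at these points are alternately at most $\lambda_1\le1/(2b)$ and at least $1/b$. The values of $N^n$ are therefore alternately below and above $3/(4b)$, so a monotone piece contains at most two of the points. If $N$ has $\nu$ hidden units, Lemma 5.3 gives $8^{\nu n}\ge2^{m-2}$. Hence $3\nu n\ge\operatorname{tow}(k)$. □

For the fixed program $W$ and the fixed error $1/(4b)$, property (i) of Theorem 4.3 thus requires $\operatorname{tow}(\Omega(n))$ hidden units. This is an effect of local variables. In a covered program, the relevant heights grow by at most a constant per step, so under a graded level mapping a number of units triply exponential in $n$ suffices.

## 6 Conclusions and Future Work

We have extended the construction of [6] from covered programs to all finite normal programs, without changing the embedding or the architectures. For these programs, this makes the existence theorems of [12; 11] effective, and it replaces their exceptional sets of small measure by one null set. The factor $2$ in the uniform error is exact, and the height of the tower bounding the size is exact up to a constant factor.

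Another approach would be to eliminate local variables first and then apply [6]. The transformation in [1] does this for a subclass of programs, but it is designed to preserve their declarative meaning rather than $T_P$. Indeed, no covered program has the operator of Example 2.1. Closer to our method is the theorem of Weitkämper [21] that function-free probabilistic logic programs are asymptotically equivalent, over growing finite domains, to acyclic programs without local variables. It also rests on extension axioms. In that setting recursion collapses, whereas Lemma 5.2 shows that with function symbols it does not.

Two limitations should be noted. Firstly, finiteness of the program cannot simply be dropped, even for covered programs. Consider the clauses $q(s^k(0))\leftarrow p(s^t(0))$ and $q(s^k(0))\leftarrow\neg p(s^t(0))$, for all $k,t$ such that the $k$-th Turing machine halts after exactly $t$ steps. They form a decidable set, but their operator is constant with a non-computable value.

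Secondly, particular starting points such as $\emptyset$ are not generic, so that only (ii) may be available for them. If the orbit of $\emptyset$ is what matters, one can add a new atom $go$ to every body and then add the fact $go$. The new program maps every interpretation without $go$ to $T_P^j(\emptyset)\cup\{go\}$ in $j+1$ steps. All these interpretations are points of continuity, so (i) applies to them.

Our lower bound on size uses a binary function symbol, and it would be interesting to determine the growth rate for languages with unary function symbols only. It also remains to be seen whether the information kept in the memory intervals survives training, and whether clauses with local variables can be recovered from a trained network.
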